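# Rate-Memory Trade-Off for the Cache-Aided MISO Broadcast Channel with Heterogeneous Partial CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-antenna transmitter rarely knows the channels of all its users equally well. We study the high-SNR delivery time of the $K$-user cache-aided MISO broadcast channel when each user has its own CSIT quality $\alpha_k\in[0,1]$. We assume at least $K$ files, fading that is independent over time, and at least as many antennas as users who give feedback. For every fixed quality profile, we determine the optimal delivery time to within one file, and to within a factor of $4/3$, under uncoded placement that does not know which user will have which quality. For arbitrary placement, we give a closed form that is tight within a factor of $2$. When the qualities vary in time with exchangeable statistics, we find the exact trade-off under uncoded placement, provided there is one spare antenna whenever some user gives no feedback. We also find the exact cache size at which uncoded placement removes the cost of interference. The converses rest on a lemma showing that a receiver with imperfect CSIT effectively decodes all transmit antennas above some power level.

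## I. Introduction

Coded caching [2] and multi-antenna precoding both allow several users to be served at once. The first relies on memory and the second on channel state information at the transmitter (CSIT). Each is well understood in isolation. The shared-link trade-off is known exactly for uncoded placement [3], [4], and Yu *et al.* bounded it within a factor of $2.01$ in general [5]. The degrees of freedom (DoF) of the cacheless MISO broadcast channel (BC) with enough antennas are known for every fixed profile of CSIT qualities [6], [7].

The combination has been characterized for special profiles. Piovano, Joudeh and Clerckx [8] treated equal qualities, within a factor of $12$. Bazco-Nogueras and Elia [1] treated the hybrid profile, where each quality is $0$ or $1$. They stated the exact trade-off for uncoded placement and a factor of $2.01$ in general. Their placement must know in advance who will give feedback, and they left partial and heterogeneous CSIT open. For feedback that moves among the users, Lampiris, Bazco-Nogueras and Elia [9] studied perfect reports and one-shot linear schemes. Time-varying CSIT is difficult even without caches, because coding across CSIT states can be necessary [10]–[12].

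This paper allows arbitrary qualities. Under the antenna conditions stated in Section III, it proves the following.

1. For every fixed profile, and uncoded placement oblivious to the assignment of qualities, the delivery time is determined within one file. The characterization is asymptotically exact whenever the delivery time grows.
2. For every fixed profile and arbitrary placement, it is determined within a factor of $2$.
3. For every exchangeable law of time-varying qualities and uncoded placement, it is determined exactly, with no restriction on the delivery scheme.
4. The memory needed for interference-free delivery under uncoded placement is determined exactly, for fixed and for rotating profiles.

We know of no earlier characterization for general profiles, even within a constant factor. We do not obtain the whole trade-off exactly for a general fixed profile.

*Notation.* We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\lambda(\Gamma)=\sum_{k\in\Gamma}\lambda_k$. The letter $\Gamma$ always denotes a nonempty subset of $[K]$. Logarithms are binary.

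## II. System Model and Problem Definition

### A. Communication Channel

A transmitter with $L$ antennas serves $K$ single-antenna users over $\tau$ slots. User $k$ receives
$$Y_k(t)=\mathbf h_k(t)\mathbf X(t)+\zeta_k(t),$$
where the noise is i.i.d. $\mathcal{CN}(0,1)$ and $\frac1\tau\sum_t\mathbb E\|\mathbf X(t)\|^2\le P$.

### B. Cache-Aided Network

The library holds $N\ge K$ independent uniform files $W_1,\dots,W_N$ of $B$ bits each. Before the demands are known, user $k$ stores a function $Z_k$ of the library of at most $\gamma NB$ bits, where $0\le\gamma<1$. The placement is *uncoded* if each $Z_k$ is a subset of the library bits. User $k$ then requests $W_{d_k}$.

### C. Heterogeneous Partial CSIT

The channel of user $k$ is
$$\mathbf h_k(t)=\hat{\mathbf h}_k(t)+P^{-\alpha_k(t)/2}\,\tilde{\mathbf h}_k(t).$$
The transmitter knows the estimates $\hat{\mathbf H}$. The receivers know both $\hat{\mathbf H}$ and the errors $\tilde{\mathbf H}$. The state $\boldsymbol\alpha(t)\in[0,1]^K$ follows a known periodic sequence in which $\boldsymbol\alpha$ has frequency $\omega(\boldsymbol\alpha)$. The *reporting users* of a state are $\mathcal R=\{k:\alpha_k>0\}$. We assume the following, with constants independent of $P$.

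- **(A1)** The pairs $(\hat{\mathbf H}(t),\tilde{\mathbf H}(t))$ have bounded entries, are independent over $t$ and of the library and noise, and have a law that depends only on the state.
- **(A2)** If $\alpha_k(t)=1$, then $\tilde{\mathbf h}_k(t)=0$. Otherwise each entry of $\tilde{\mathbf h}_k(t)$ has a bounded density given $\hat{\mathbf H}(t)$ and the other entries, as in [6].
- **(A3)** We have $|\mathcal R|\le L$, and the matrix with rows $\hat{\mathbf h}_k(t)$, $k\in\mathcal R$, has smallest singular value bounded away from zero.

Only the achievability proofs use (A3).

The profile is *fixed* if the state is constant. We then number the users so that $\alpha_1\le\dots\le\alpha_K$. The CSIT is *exchangeable* if $\omega$ is invariant under permutations of the users. An example is a *rotating* profile, which runs through all permutations of one vector equally often.

### D. Problem Definition

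Let $T^\star(P)$ be the infimum of the ratios $\tau/B$ at which every demand can be served with error probability vanishing as $B\to\infty$. The normalized delivery time is
$$\mathrm{NDT}=\lim_{P\to\infty}T^\star(P)\log P.$$
Its unit is the time needed to send one file to one user. Our lower bounds hold for the lower limit and our upper bounds for the upper limit.

In $\mathrm{NDT}$ the placement is arbitrary and may depend on the state sequence. We write $\mathrm{NDT}_u$ when it must be uncoded. We write $\mathrm{NDT}_o$ when it must be uncoded and *oblivious*: one placement has to serve all $K!$ assignments of the qualities to the users, and the assignment is revealed only at delivery. A similar worst case is used for shared caches in [13]. Clearly
$$\mathrm{NDT}\le\mathrm{NDT}_u\le\mathrm{NDT}_o.$$

## III. Main Results

Let $\mathcal A$ be the set of probability vectors $\mathbf a=(a_0,\dots,a_K)$ with $\sum_jja_j=K\gamma$. Here $a_j$ is the fraction of the library stored by exactly $j$ users. Define
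$$s_\Gamma=\frac{a_{|\Gamma|-1}}{\binom K{|\Gamma|-1}},\qquad \Phi_{\mathbf a}(\boldsymbol\lambda)=\sum_\Gamma s_\Gamma\min\{1,\lambda(\Gamma)\}.$$

**Theorem 1.** *For a fixed profile with $|\mathcal R|\le L$, let*
$$T_1=\min_{\mathbf a\in\mathcal A}\ \max_{\boldsymbol\lambda\in[0,1]^K,\ \lambda_K=1}\ \frac{\Phi_{\mathbf a}(\boldsymbol\lambda)}{1+\sum_{k<K}\lambda_k\alpha_k}.\tag{1}$$
*Under oblivious uncoded placement,*
$$T_1\le\mathrm{NDT}_o\le\min\{T_1+1-\gamma,\ \tfrac43T_1\}.$$
*If every $\alpha_k$ is $0$ or $1$, then $\mathrm{NDT}_o=T_1$.*

*Proof.* See Sections IV-B and V-B. ∎

**Remark 1.** By the duality used in Section IV-B, $T_1$ is the least time needed to route the coded messages of [2] over a wired network. That network has a shared link of capacity $1$ and a private link of capacity $\alpha_k$ to each user $k<K$. So, up to one file, a user's CSIT is worth a private link and nothing more. Networks with shared and private links were solved for two users in [14].

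**Remark 2.** For the hybrid profile with $1\le K_P\le L$ perfect-CSIT users, the maximum in (1) is attained with $\lambda_k=1$ for user $K$ and the finite-precision users, and $\lambda_k=0$ for the others. Hence $\mathrm{NDT}_o$ is the lower convex envelope, at $j=K\gamma$, of
$$\frac{\binom K{j+1}-\binom{K_P-1}{j+1}}{\binom Kj},\qquad j=0,\dots,K.$$
This settles the case in which users do not declare their feedback before placement, as they must in [1, Remark 4].

The next result has no restriction on the placement.

**Theorem 2.** *For a fixed profile with $|\mathcal R|\le L$, let*
$$\mu_k=\frac{kK\gamma}{K+1-k},\qquad T_2=\max_{n\in[K]}\frac{\sum_{k\le n}(1-\mu_k)}{1+\sum_{k<n}\alpha_k}.$$
*Then $T_2\le\mathrm{NDT}\le\mathrm{NDT}_o\le2T_2$.*

*Proof.* See Sections IV-B and V-C. ∎

For time-varying CSIT, give each user a threshold $\ell_k\in[0,1]$. At power level $x\in[0,1)$, set
$$\mathcal F=\{k:\ell_k+\alpha_k\le x\},\qquad\mathcal P=\{k:\ell_k\le x<\ell_k+\alpha_k\}.\tag{2}$$
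Each level will behave as a hybrid channel, with finite-precision users $\mathcal F$ and perfect-CSIT users $\mathcal P$. For $u\in[K]$ and $0\le\theta\le K$, define
$$y_u(\boldsymbol\alpha,\boldsymbol\ell)=\int_0^1\Big(\mathbb 1\{|\mathcal F|=u\}+\frac{|\mathcal P|}{u}\,\mathbb 1\{|\mathcal F|=u-1\}\Big)dx,$$
$$w_\theta(u)=\max_{i\in\{0,\dots,u\}}\frac{i(\theta+1-i)}{K+1-i},\qquad\Psi(\theta)=\sum_{\boldsymbol\alpha}\omega(\boldsymbol\alpha)\max_{\boldsymbol\ell\in[0,1]^K}\sum_{u=1}^Kw_\theta(u)\,y_u(\boldsymbol\alpha,\boldsymbol\ell).$$

**Theorem 3.** *Suppose the CSIT is exchangeable and $L\ge\min\{K,|\mathcal R|+1\}$ in every state. Under uncoded placement,*
$$\mathrm{NDT}_u=\mathrm{NDT}_o=\sup_{0<\theta\le K}\frac{\theta-K\gamma}{\Psi(\theta)}.\tag{3}$$
*The right side is a lower bound on $\mathrm{NDT}_u$ for every $\omega$ and every $L$.*

*Proof.* See Sections IV-C and V-D. ∎

**Remark 3.** Permuting the users within a state does not change $\Psi$. So, under the conditions of Theorem 3 on antennas and placement, rotation is an optimal way to assign given feedback qualities to the users.

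The interference-free delivery time is $1-\gamma$. The last result gives the memory needed to reach it.

**Theorem 4.** *For a fixed profile with $|\mathcal R|\le L$, we have $\mathrm{NDT}_u=1-\gamma$ if and only if*
$$\frac1{1-\gamma}\ge K-\sum_{k<K}\alpha_k.\tag{4}$$
*If the same profile rotates and $L\ge\min\{K,|\mathcal R|+1\}$, then $\mathrm{NDT}_u=1-\gamma$ if and only if*
$$\frac1{1-\gamma}\ge\int_0^1\min\Big\{K,\ \frac{K+1}{1+|\{k:\alpha_k>x\}|}\Big\}dx.\tag{5}$$

*Proof.* See Sections IV-D and V-E. ∎

**Remark 4.** For $\alpha_k=k/K$, a user may leave uncached a fraction $2/(K+1)$ of the library if the profile is fixed. If it rotates, the fraction is asymptotic to $1/\ln K$.

## IV. Achievability of Theorems 1–4

Message sizes are measured in files and durations in units of NDT.

### A. Placement

For Theorems 1–3, we apply the placement of [2] with replication $j$ to a fraction $a_j$ of each file. Each subfile $W_{n,S}$ is stored by the users in $S$. It then suffices to deliver
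$$\bigoplus_{k\in\Gamma}W_{d_k,\Gamma\setminus\{k\}},$$
which has size $s_\Gamma$, to all users in $\Gamma$. This placement is symmetric, so it is oblivious. For $\mathbf a\in\mathcal A$ and every $k$,
$$\sum_{\Gamma\ni k}s_\Gamma=\sum_ja_j\frac{K-j}K=1-\gamma.\tag{6}$$

### B. Delivery for a Fixed Profile

By (A3), there are bounded vectors $\mathbf v_k$, $k\in\mathcal R$, with $\hat{\mathbf h}_j\mathbf v_k=\mathbb 1\{j=k\}$ for $j\in\mathcal R$. We use standard rate splitting [7]. Fix a duration $T$ and $\delta\in[0,T]$. Send private streams along the $\mathbf v_k$ with power $P^{\delta/T}$, and a common stream along a random direction with power of order $P$. The other private streams reach user $k$ with power $O(P^{\delta/T-\alpha_k})$. Hence all users receive a common message of size $T-\delta$, and user $k$ also receives a private message of size $\min\{\delta,\alpha_kT\}$.

*1) Scheme for Theorem 1.* Let $\mathbf a$ attain (1). Send a part of size $z_\Gamma\in[0,s_\Gamma]$ of each coded message privately to every member of $\Gamma$. Send the rest on the common stream. The duration $T$ suffices if the linear program
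$$\min_{\delta,\mathbf z}\ \delta+\sum_\Gamma(s_\Gamma-z_\Gamma)\quad\text{subject to}\quad\sum_{\Gamma\ni k}z_\Gamma\le\alpha_kT,\quad\sum_{\Gamma\ni k}z_\Gamma\le\delta\quad(k\in[K])$$
has value at most $T$. With multipliers $\lambda_k$ and $\nu_k$, duality gives this value as
$$\max_{\boldsymbol\lambda,\boldsymbol\nu}\ \Phi_{\mathbf a}(\boldsymbol\lambda+\boldsymbol\nu)-T\langle\boldsymbol\lambda,\boldsymbol\alpha\rangle,\tag{7}$$
where $\boldsymbol\lambda\in[0,1]^K$ and $\boldsymbol\nu$ is a probability vector.

Let $\boldsymbol\lambda^{(p)}$ be $\boldsymbol\lambda$ with coordinate $p$ raised to $1$. Swapping its coordinates $p$ and $K$ leaves $\Phi_{\mathbf a}$ unchanged, and $\alpha_p\le\alpha_K$. So (1) gives
$$\Phi_{\mathbf a}(\boldsymbol\lambda^{(p)})\le T_1(1+\langle\boldsymbol\lambda,\boldsymbol\alpha\rangle).$$
Average over $p$ with weights $\nu_p$, and put $b_\Gamma=\min\{1,\lambda(\Gamma)\}$ and $c_\Gamma=\nu(\Gamma)$. This yields
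$$\sum_\Gamma s_\Gamma(b_\Gamma+c_\Gamma-b_\Gamma c_\Gamma)\le T_1(1+\langle\boldsymbol\lambda,\boldsymbol\alpha\rangle).\tag{8}$$
For $b,c\in[0,1]$, the quantity $\min\{1,b+c\}$ is at most $\frac43(b+c-bc)$, and also at most $(b+c-bc)+c$. By (6), $\sum_\Gamma s_\Gamma c_\Gamma=1-\gamma$. Hence (7) is at most $T$ both for $T=\frac43T_1$ and for $T=T_1+1-\gamma$.

Now suppose all qualities are $0$ or $1$, and take $T=T_1$. Choosing $\boldsymbol\lambda=(0,\dots,0,1)$ in (1) shows $T_1\ge1-\gamma$. By (6), the objective in (7) does not decrease if we set $\lambda_k=1$ where $\alpha_k=0$ and $\lambda_k=0$ where $\alpha_k=1$. Then $b_\Gamma\in\{0,1\}$, so the left side of (8) equals $\Phi_{\mathbf a}(\boldsymbol\lambda+\boldsymbol\nu)$. Thus $T_1$ is achievable.

*2) Scheme for Theorem 2.* Let $R(\gamma)$ be the shared-link load of [2], that is, the linear interpolation of $(K-j)/(j+1)$ at $j=K\gamma$.

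**Lemma 1.** *For $\gamma\in[0,1]$, we have $R(\gamma)\le2\sum_{k=1}^K(1-\mu_k)^+$.*

*Proof.* See Appendix A. ∎

Put $\rho_0=0$ and $\rho_k=\alpha_kT_2$. The numbers $1-\mu_k-\rho_{k-1}$ are nonincreasing in $k$, and all their partial sums are at most $T_2$. Let $n$ be the last index at which this number is nonnegative. Set $\phi=\max\{\mu_n,1-\rho_n\}$.

Then $\mu_n\le\phi\le1-\rho_{n-1}$, so $\gamma\le\phi\le1$. If $n<K$, we also have $1-\rho_n\le\phi\le\mu_{n+1}$. Therefore
$$\sum_{k=1}^K(\phi-\mu_k)^++\sum_{k=1}^K(1-\phi-\rho_{k-1})^+=\sum_{k\le n}(1-\mu_k-\rho_{k-1})\le T_2.\tag{9}$$

As in [15], we cache only a part of each file, here a fraction $\phi$. Its coded messages go on the common stream. Their total size is $\phi R(\gamma/\phi)$, or zero if $\phi=0$. By Lemma 1, this is at most twice the first sum in (9).

For the uncached part, take $\delta=\min\{1-\phi,\rho_K\}$. User $k$ receives $\min\{1-\phi,\rho_k\}$ privately and the rest on the common stream. This uses time $\delta+\sum_k(1-\phi-\rho_k)^+$, which equals the second sum in (9). Hence $2T_2$ suffices.

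### C. Delivery for Exchangeable CSIT

Let $\mathcal Y$ be the convex hull of the vectors $\sum_{\boldsymbol\alpha}\omega(\boldsymbol\alpha)\,\mathbf y(\boldsymbol\alpha,\boldsymbol\ell(\boldsymbol\alpha))$, over all choices of thresholds. It is compact, and
$$\Psi(\theta)=\max_{\mathbf y\in\mathcal Y}\sum_uw_\theta(u)y_u.$$

**Lemma 2.** *Assume the conditions of Theorem 3, and let $\mathbf y\in\mathcal Y$. Independent messages can be multicast simultaneously to all sets $\Gamma$, with DoF arbitrarily close to $y_{|\Gamma|}/\binom K{|\Gamma|}$.*

The scheme repeats streams across CSIT states, an idea of Tandon *et al.* [10]. With partial CSIT, a stream may interfere in a high layer of one slot and be delivered in a low layer of another, so we decode jointly.

*Proof.* By time sharing, it is enough to treat one choice of thresholds. Round the thresholds and qualities in (2) down to multiples of $1/q$. This changes $\mathbf y$ by $O(1/q)$.

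A *frame* consists of $K!$ periods. By exchangeability, we can operate its slots so that each pair $(\boldsymbol\alpha,\boldsymbol\ell)$ of one period appears once under every permutation of the users.

*Transmit signal.* Cut each slot into layers $i=0,\dots,q-1$. Layer $i$ has power of order $P^{(i+1)/q}$ and uses the sets (2) at $x=i/q$. It has the following *ports*.

- If $\mathcal F\ne\emptyset$, it has a common port with precoder $\mathbf v_0+\sum_{j\in\mathcal F\cap\mathcal R}\mathbf v_j$. Its *audience* is $\mathcal F$, and it is a *home* port for every user in $\mathcal F$.
- For each $k\in\mathcal P$, it has a private port with precoder $\mathbf v_k$. Its audience is $\mathcal F\cup\{k\}$, and it is a home port for $k$ only.

Here $\mathbf v_0=0$ if $\mathcal R=[K]$. Otherwise $\mathbf v_0$ is a unit vector annihilated by all $\hat{\mathbf h}_j$, $j\in\mathcal R$, and we take the $\mathbf v_j$ orthogonal to it.

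By symmetry, all members of $\Gamma$ own equally many private ports with audience $\Gamma$. Group these ports into tuples containing one port of each member. Each tuple carries one stream, repeated on all its ports. Each common port carries a stream of its own.

A stream is an independent Gaussian codeword with one symbol per frame and rate just below $\frac1q\log P$. In every frame, each port is multiplied by an independent uniform phase, known to all as part of the random code. Counting streams gives the DoF claimed in the lemma.

*Received signal.* User $k$ jointly decodes all streams whose audience contains $k$. Each of these has exactly one home port for $k$. In each slot, user $k$ has one home port in every layer $i\ge q\ell_k$, and none below.

Any other stream occupies only ports that are not home ports of $k$, in layers where $k\notin\mathcal F$. In such a layer, $(i+1)/q\le\ell_k+\alpha_k$. Moreover, the precoder is annihilated by $\hat{\mathbf h}_k$ unless $\alpha_k=0$. So these streams arrive with power $O(P^{\ell_k})$, and we treat them as noise.

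By the multiple-access coding theorem [16], it remains to check one condition for each nonempty set $\mathcal J$ of decoded streams. Given the other decoded streams, their mutual information with the output of a frame must be at least $\frac{|\mathcal J|}q\log P-O(1)$.

Let $\mathcal T$ be the set of slots that contain a home port of $k$ carrying a stream of $\mathcal J$. In each such slot, select the highest of these ports, say in layer $i_t$. Then
$$|\mathcal J|\le\sum_{t\in\mathcal T}\big(i_t+1-q\ell_k(t)\big).\tag{10}$$
The selected streams are distinct. Let $\mathbf G$ be the square matrix of their gains into the slots of $\mathcal T$. Condition on all other decoded streams and apply Hadamard's inequality to the noise covariance. The mutual information is then at least
$$\mathbb E\log|\det\mathbf G|^2-\sum_{t\in\mathcal T}\ell_k(t)\log P-O(1).\tag{11}$$

Each phase occurs in at most one entry of $\mathbf G$, so the determinant is affine in each phase. The coefficient of the product of the selected phases is, up to sign, the product of the selected gains. For a uniform phase $z$, Jensen's formula gives $\mathbb E\log|az+b|=\log\max\{|a|,|b|\}$. Applying this to one phase at a time, we may replace $\det\mathbf G$ in (11) by that coefficient.

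The channel-precoder product of a home port is $1+o(1)$ if $k\in\mathcal R$. Otherwise it has a bounded density by (A2). In both cases the expected logarithm of its modulus is bounded below. Hence
$$\mathbb E\log|\det\mathbf G|^2\ge\sum_{t\in\mathcal T}\frac{i_t+1}q\log P-O(1).$$
Together with (10) and (11), this proves the condition. ∎

*Delivery time.* Let $T$ be the right side of (3). A coded message for $j+1$ users can be multicast to any superset of them. For $0\le j<u\le K$, let $z_{j,u}\ge0$ be the total size of such messages that we spread evenly over supersets of size $u$. By Lemma 2, time $T$ suffices if there is $\mathbf y\in\mathcal Y$ with $\sum_jz_{j,u}\le Ty_u$ for all $u$. This serves file fractions
$$a_j=\frac{j+1}{K-j}\sum_uz_{j,u}\quad(j<K),$$
together with any fully cached fraction $a_K\ge0$.

Let $\mathcal D$ be the set of pairs $(f,m)$ with $f\le\sum_ja_j$ and $m\ge\sum_jja_j$ for some such choice. It is the sum of a compact convex set and a polyhedral cone, so it is closed and convex.

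Suppose $(1,K\gamma)\notin\mathcal D$. Then some functional $\theta f-\sigma m$ is larger at $(1,K\gamma)$ than its supremum over $\mathcal D$. Finiteness of the supremum forces $0\le\theta\le K\sigma$, so we may take $\sigma=1$. Maximizing $\sum_j(\theta-j)a_j$ over $\mathbf z$ and $\mathbf y$ gives $T\Psi(\theta)$. Thus $\theta-K\gamma>T\Psi(\theta)\ge0$, which contradicts the definition of $T$.

So $(1,K\gamma)\in\mathcal D$. Scaling the $a_j$ down to sum to one gives a valid placement with delivery time $T$.

### D. Interference-Free Delivery

Assume (4), and put $\alpha_0=0$ and $\alpha_{K+1}=1$. We stack copies of the shared-cache idea of [1] in power. For each layer $i=0,\dots,K$, cut the following parts from each file, each of size $(1-\gamma)(\alpha_{i+1}-\alpha_i)$:

- for each $k\le i$, a part stored by everyone except user $k$;
- if $i<K$, a part stored by exactly the users $1,\dots,i$.

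Their total size is $(1-\gamma)(K-\sum_{k<K}\alpha_k)\le1$. Everyone stores the remainder. Each user misses one part per layer, so it stores a fraction $\gamma$.

Layer $i$ is sent with power of order $P^{\alpha_{i+1}}$. It carries the XOR of the parts needed by users $1,\dots,i$, along a random direction. It also carries the part needed by each user $k>i$, along $\mathbf v_k$.

A user $k\le i$ has stored all the private streams of layer $i$. A user $k>i$ has stored the XOR, and receives the other private streams at noise level because $\alpha_{i+1}\le\alpha_k$. After cancellation, each user sees one stream per layer and decodes these from the top down. The delivery time is $1-\gamma$.

## V. Converse of Theorems 1–4

We first prove two lemmas and then apply them to each theorem. We do not use the converse of [1]. Its Lemma 1 is proved with the perfect-CSIT user placed last, and zero-forcing can violate it in other orders.

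### A. Lower Bounding the Delivery Time

Fix a code with error probability $\varepsilon$, a demand for distinct files, and an integer $q$. We may assume that $\tau$ is a multiple of the period. Put
$$\Delta=\lceil P^{1/(2q)}\rceil,\qquad\beta=2\log\Delta,\qquad b_k(t)=\lceil q\alpha_k(t)\rceil.$$

Let $[z]_x=\lfloor z/\Delta^x\rfloor$, applied to all real and imaginary parts. For integers $0\le x<q$, define
$$V_k(t,x)=[\hat{\mathbf h}_k(t)\mathbf X(t)]_x,\qquad U(t,x)=\big([\mathbf X(t)]_x,V_1(t,x),\dots,V_K(t,x)\big).$$
For $x\ge q$, both are constants. Each of these variables determines its own values at all larger $x$. For a threshold sequence $\ell\in\{0,\dots,q\}^\tau$, put $|\ell|=\sum_t\ell(t)$ and
$$Q_k(\ell)=\big(V_k(t,\ell(t)),\ U(t,\ell(t)+b_k(t))\big)_{t\in[\tau]}.$$

Let $\xi=\tau(2\beta+c_q)+1+\varepsilon B$, where $c_q$ is a large enough constant independent of $P$, $\tau$ and $B$. Constants in $O(\xi)$ do not depend on $q$.

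**Lemma 3.** *For any placement, there are threshold sequences $\ell_1,\dots,\ell_K$, each a function of the library and $\hat{\mathbf H}$, with the following property. Let $\Lambda=(\hat{\mathbf H},\ell_1,\dots,\ell_K)$. For every $k$ and every threshold sequence $\ell'\ge\ell_k$ determined by $\Lambda$,*
$$H\big(W_{d_k},Q_k(\ell_k)\mid Q_k(\ell'),Z_k,\Lambda\big)\le\beta\,\mathbb E\big(|\ell'|-|\ell_k|\big)+\xi.\tag{12}$$

*Proof.* See Appendix B. ∎

Thus user $k$ effectively decodes its own beam above level $\ell_k$ and all antennas above level $\ell_k+b_k$. It gains at most $\beta$ bits per level. Conditioning on $\Lambda$ reduces the entropy of any function of the library by at most $K\tau\log(q+1)\le\xi$.

We use the discrete form of (2):
$$\mathcal F(t,x)=\{k:\ell_k(t)+b_k(t)\le x\},\qquad\mathcal P(t,x)=\{k:\ell_k(t)\le x<\ell_k(t)+b_k(t)\}.$$

**Definition 1.** Prices $g_k(\Gamma)\in[0,1]$, $k\in\Gamma$, are *admissible* if the sets $\Gamma$ can be listed so that:

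1. every set comes before its proper subsets;
2. each $g_k$ is nondecreasing along the sets that contain $k$;
3. the total $g(\Gamma)=\sum_{k\in\Gamma}g_k(\Gamma)$ is nonincreasing along the list.

With $\mathcal F$ and $\mathcal P$ as in (2), their *value* is
$$\Psi_g=\sum_{\boldsymbol\alpha}\omega(\boldsymbol\alpha)\max_{\boldsymbol\ell}\int_0^1\sum_{k\in\mathcal F\cup\mathcal P}g_k(\mathcal F\cup\{k\})\,dx.\tag{13}$$

**Lemma 4.** *Let the placement be uncoded. For $k\in\Gamma$, let $m_k(\Gamma)$ be the number of bits of $W_{d_k}$ stored by exactly $\Gamma\setminus\{k\}$. For admissible prices,*
$$\sum_\Gamma\sum_{k\in\Gamma}g_k(\Gamma)\,m_k(\Gamma)\le\tau q\beta\,\Psi_g+O(\xi).$$

The proof adapts the chain-rule proof of Shearer's inequality (see [17]). Library bits and signal levels are placed in a single chain.

*Proof.* Put $\Gamma_k(t,x)=\mathcal F(t,x)\cup\{k\}$. Assign an *audience* to each of the following items.

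- A library bit has as audience the users who store or request it.
- The variable $U(t,x)$, for $x<q$, has audience $\mathcal F(t,x)$.
- The variable $V_k(t,x)$, for $\ell_k(t)\le x<q$, has audience $\Gamma_k(t,x)$.

Audiences are determined by $\Lambda$. Every item whose audience contains $k$ is a function of $(Z_k,W_{d_k},Q_k(\ell_k),\Lambda)$.

Let $\Gamma^1,\Gamma^2,\dots$ be the list in Definition 1. Let $G_j$ collect the items with audience $\Gamma^j$, and let $n_j$ be the number of library bits among them. Define
$$\eta_j=H(G_j\mid G_{<j},\Lambda)-n_j.$$
Since library bits are independent and uniform,
$$\sum_{j\le i}\eta_j\ge-\xi\quad\text{for every }i.\tag{14}$$
Also define
$$r_k(\Gamma)=\beta\,\mathbb E\,\big|\{(t,x):\ell_k(t)\le x<q,\ \Gamma_k(t,x)=\Gamma\}\big|.$$

Fix $k$ and $i$, and let $I=\{j\ge i:k\in\Gamma^j\}$. Let $\ell'(t)$ be the least $x\in\{\ell_k(t),\dots,q-1\}$ for which $\Gamma_k(t,x)$ is listed before position $i$, or $q$ if there is none. The set $\Gamma_k(t,x)$ grows with $x$, so condition 1 gives
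$$\beta\,\mathbb E(|\ell'|-|\ell_k|)=\sum_{j\in I}r_k(\Gamma^j).$$

Next, $(G_{<i},\Lambda)$ determines $Q_k(\ell')$. For $V_k(t,\ell'(t))$, this follows from the choice of $\ell'$. The variable $U(t,\ell'(t)+b_k(t))$ is either constant or has an audience containing $\Gamma_k(t,\ell'(t))$, and such an audience is also listed before $i$.

Finally, the number of bits of $Z_k$ outside $G_{<i}$ is $\sum_{j\in I}(n_j-m_k(\Gamma^j))$. The chain rule and Lemma 3 therefore give
$$\sum_{j\in I}(\eta_j+n_j)\le H\big(Z_k,W_{d_k},Q_k(\ell_k)\mid G_{<i},\Lambda\big)\le\sum_{j\in I}\big(n_j-m_k(\Gamma^j)+r_k(\Gamma^j)\big)+\xi.$$

So every tail sum of $m_k(\Gamma^j)-r_k(\Gamma^j)+\eta_j$, taken over the sets containing $k$, is at most $\xi$. Sum by parts using condition 2, and then sum over $k$:
$$\sum_\Gamma\sum_{k\in\Gamma}g_k(\Gamma)\big(m_k(\Gamma)-r_k(\Gamma)\big)+\sum_jg(\Gamma^j)\eta_j\le K\xi.$$
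By (14) and condition 3, a second summation by parts gives $\sum_jg(\Gamma^j)\eta_j\ge-K\xi$.

The contribution of slot $t$ to $\sum g_kr_k$ is $q\beta$ times the expectation of the integral in (13), evaluated at thresholds $\ell_k(t)/q$ and qualities $b_k(t)/q$. Restoring the true qualities changes the integrand on a set of measure at most $K/q$. Hence $\sum g_kr_k\le\tau q\beta\Psi_g+O(\tau\beta)$, and the lemma follows. ∎

In each application we divide by $B$ and let $B\to\infty$, $P\to\infty$ and $q\to\infty$, in this order. Then $\tau q\beta/B$ tends to the normalized delivery time and $\xi/B$ tends to zero. By passing to subsequences, we may assume that the fractions of the library stored by each set of users converge. We may also assume that uncoded caches are full, so that the limit $\mathbf a$ lies in $\mathcal A$.

### B. Proof of Theorem 1

Fix $\boldsymbol\lambda\in[0,1]^K$ with $\lambda_K=1$, and set
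$$g_k(\Gamma)=\min\Big\{\lambda_k,\ \big(1-\lambda(\Gamma\cap[k-1])\big)^+\Big\}.$$
Then $g(\Gamma)=\min\{1,\lambda(\Gamma)\}$.

To check admissibility, lay out consecutive intervals $J_1,\dots,J_K$ of lengths $\lambda_1,\dots,\lambda_K$, starting from zero. Let $v(\Gamma)$ be the least $v$ for which $[0,v]\cap\bigcup_{k\in\Gamma}J_k$ has length one, or $\infty$ if there is none. Then $g_k(\Gamma)$ is the length of $J_k\cap[0,v(\Gamma)]$. List the sets by increasing $v(\Gamma)$. Break ties by decreasing $\lambda(\Gamma)$, and then by decreasing size. All three conditions hold.

In the integrand of (13), the users of $\mathcal F$ together contribute $\min\{1,\lambda(\mathcal F)\}$. User $K$, if it is in $\mathcal P$, contributes $(1-\lambda(\mathcal F))^+$. These two amounts add up to at most one. Any other user $k$ lies in $\mathcal P$ on levels of measure at most $\alpha_k$, and contributes at most $\lambda_k$ there. So
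$$\Psi_g\le1+\sum_{k<K}\lambda_k\alpha_k.$$

Apply Lemma 4 to every demand for distinct files and every assignment of the qualities, numbering the users each time by quality. The placement is the same in all cases, so the average of $m_k(\Gamma)/B$ is $s_\Gamma$. We obtain
$$\Phi_{\mathbf a}(\boldsymbol\lambda)\le\Big(1+\sum_{k<K}\lambda_k\alpha_k\Big)\mathrm{NDT}_o$$
for every such $\boldsymbol\lambda$. Hence $\mathrm{NDT}_o\ge T_1$. ∎

### C. Proof of Theorem 2

Write $D_k=Q_k(\ell_k)$ and $C_k=(Z_1,\dots,Z_k,W_{d_1},\dots,W_{d_k},\Lambda)$. Expanding $H(W_{d_k},D_{\le k}\mid Z_k,C_{k-1})$ in two ways gives
$$H(W_{d_k}\mid Z_k,C_{k-1})+H(D_{\le k}\mid C_k)\le H(D_{<k}\mid C_{k-1})+H(W_{d_k},D_k\mid Z_k,D_{<k},\Lambda).$$
Summing over $k\le n$ and telescoping,
$$\sum_{k\le n}H(W_{d_k}\mid Z_k,C_{k-1})\le\sum_{k\le n}H(W_{d_k},D_k\mid Z_k,D_{<k},\Lambda).\tag{15}$$

The pair $(D_{<k},\Lambda)$ determines $U(t,x)$ whenever $\mathcal F(t,x)$ meets $[k-1]$. Let $\ell'(t)$ be the least such level in $\{\ell_k(t),\dots,q-1\}$, or $q$ if there is none. Then $(D_{<k},\Lambda)$ determines $Q_k(\ell')$. By Lemma 3, the $k$-th term on the right of (15) is at most $\xi$ plus $\beta$ times the expected number of pairs $(t,x)$ with
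$$\ell_k(t)\le x<q\quad\text{and}\quad\mathcal F(t,x)\cap[k-1]=\emptyset.$$
Among the users $k\le n$ who count a given pair, all but the last lie in $\mathcal P(t,x)\cap[n-1]$. So the right side of (15) is at most
$$\tau q\beta\Big(1+\sum_{k<n}\alpha_k\Big)+O(\xi).$$

The left side is the type of sum used in [5]. Given $d_1,\dots,d_{k-1}$, the other $N-k+1$ files are independent. Their conditional mutual informations with $(Z_1,\dots,Z_k)$ therefore add up to at most $k\gamma NB$. Averaged over the demands, the $k$-th term is at least
$$B\Big(1-\frac{k\gamma N}{N-k+1}\Big)-\xi\ge B(1-\mu_k)-\xi,$$
where we used $N\ge K$. Taking limits gives $\mathrm{NDT}\ge T_2$. ∎

### D. Proof of Theorem 3

Take $g_k(\Gamma)=w_\theta(|\Gamma|)/|\Gamma|$ and list the sets by decreasing size. The function $w_\theta$ is nondecreasing. Since $\theta\le K$, the ratio $(\theta+1-i)/(K+1-i)$ is at most one and nonincreasing in $i$. It follows that $w_\theta(u)/u$ is at most one and nonincreasing. So the prices are admissible, and $\Psi_g=\Psi(\theta)$.

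Average Lemma 4 over the demands for distinct files. A bit stored by $j$ users is missing at $K-j$ users, so
$$\Psi(\theta)\,\mathrm{NDT}_u\ge\sum_{j<K}a_j(K-j)\frac{w_\theta(j+1)}{j+1}\ge\sum_{j=0}^Ka_j(\theta-j)=\theta-K\gamma.$$
Neither exchangeability nor the antenna condition was used. ∎

### E. Proof of Theorem 4

*Fixed profile.* Theorem 2 with $n=1$ gives $\mathrm{NDT}_u\ge1-\gamma$, so Section IV-D shows that (4) is sufficient.

For necessity, fix $2\le n\le K$. Set $g_k=1$ for $k<n$, set $g_n(\Gamma)=\mathbb 1\{[n-1]\not\subseteq\Gamma\}$, and set $g_k=0$ for $k>n$. List first the sets that contain $[n-1]$, and then the others by decreasing $|\Gamma\cap[n]|$. Break ties by decreasing size. This list shows that the prices are admissible.

The integrand of (13) is at most $n$. It exceeds $n-1$ only if
$$\max_{k<n}\ell_k\le x<\max_{k<n}(\ell_k+\alpha_k).$$
Hence $\Psi_g\le n-1+\alpha_{n-1}$.

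Let $E_k$ be the set of library bits not stored by user $k$. Measure sets as fractions of the library, so $|E_k|=1-\gamma$. If $\mathrm{NDT}_u=1-\gamma$, then Lemma 4, averaged over the demands, gives
$$(n-1)(1-\gamma)+\Big|E_n\cap\bigcup_{k<n}E_k\Big|\le(n-1+\alpha_{n-1})(1-\gamma).$$
So $E_n$ adds at least $(1-\gamma)(1-\alpha_{n-1})$ to the union of its predecessors. The whole union has measure at most one, which is (4).

*Rotating profile.* At $\theta=K$ we have $w_\theta(u)=u$. Also $\sum_uuy_u=\sum_k(1-\ell_k)$, so $\Psi(K)=K$, attained only at $\boldsymbol\ell=0$. By Theorem 3, $\mathrm{NDT}_u=1-\gamma$ exactly when
$$(1-\gamma)\Psi(\theta)-\theta+K\gamma\ge0\quad\text{on }(0,K].$$
This function is convex and vanishes at $K$. The condition is therefore $(1-\gamma)\Psi'(K^-)\le1$.

Near $\theta=K$, we have $w_\theta(u)=u-(K-\theta)u/(K+1-u)$. By compactness and uniqueness of the maximizer,
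$$\Psi'(K^-)=\sum_u\frac{u\,y_u(\boldsymbol\alpha,0)}{K+1-u}.$$
A level with $c=|\{k:\alpha_k>x\}|\ge1$ contributes $\frac{K-c}{c+1}+1=\frac{K+1}{c+1}$ to this sum. A level with $c=0$ contributes $K$. This gives (5). ∎

## VI. Conclusions

At high SNR, a MISO BC with unequal partial CSIT can be analyzed as a stack of hybrid channels, one per power level, whose users are selected by thresholds. For fixed qualities and no more reporting users than antennas, this gives the delivery time within one file under oblivious uncoded placement, and within a factor of $2$ under any placement. For exchangeable qualities and the antenna condition of Theorem 3, it gives the exact trade-off under uncoded placement.

Two questions are not settled here. One is the exact trade-off for a general fixed profile below the memory threshold (4). The other is the case of more reporting users than antennas, where our lower bounds remain valid but our schemes do not apply.

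## Appendix A: Proof of Lemma 1

Put $\kappa=(K+1)/(K\gamma+1)\in[1,K+1]$. For $k\in[K]$,
$$(1-\mu_k)^+=\Big(1-\frac k\kappa\Big)^+\frac{K+1}{K+1-k}\ge\Big(1-\frac k\kappa\Big)^+\Big(1+\frac kK\Big).$$

Suppose $\kappa\ge2$. Then
$$\sum_{k\ge1}\Big(1-\frac k\kappa\Big)^+\ge\frac{\kappa-1}2,\qquad\sum_{k\ge1}k\Big(1-\frac k\kappa\Big)^+\ge\frac{\kappa^2}8.$$
Indeed, at integer $\kappa$ the two sums equal $(\kappa-1)/2$ and $(\kappa^2-1)/6$. Between consecutive integers, the left sides are concave and the right sides are convex. Therefore
$$2\sum_k(1-\mu_k)^+\ge\kappa-1+\frac{\kappa^2}{4K}.$$
Write $K\gamma=j+u$, with $j$ an integer and $0\le u<1$. Direct interpolation gives
$$R(\gamma)=\kappa-1+\frac{\kappa\,u(1-u)}{(j+1)(j+2)}\le\kappa-1+\frac{\kappa^2}{4(K+1)}.$$
This proves the lemma for $\kappa\ge2$.

For $\kappa\le2$, the claim reads $R(\gamma)\le2(1-\gamma)$, and we have just proved it at $\kappa=2$. It extends to larger $\gamma$ because $R$ is convex and $R(1)=0$. ∎

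## Appendix B: Proof of Lemma 3

The collision estimate below is the basic step of the aligned image sets method of Davoodi and Jafar [6], [18]. Summing it over scales resembles the potential-theoretic proofs of projection theorems in fractal geometry [19]. We use it to select a threshold in every slot.

Fix $k$ and drop it from $\mathbf h$, $\alpha$, $b$, $Q$ and $Z$. Write $W=W_{d_k}$, $Y=(Y_k(t))_t$, $\mathbf H=(\hat{\mathbf H},\tilde{\mathbf H})$ and $S=(W,Z,\hat{\mathbf H})$. The constants $c$ and $c_q$ may change from line to line.

For each deterministic $\ell$, let $p_\ell$ be the conditional probability, given $S$, of the realized value of $Q(\ell)$. Let $\ell_k$ maximize $p_\ell2^{-\beta|\ell|}$, with ties broken in a fixed order, and call the maximum $M$. Given $S$ and $\ell_k=\ell$, the mean of $-\log p_\ell$ is a cross-entropy. Hence
$$\mathbb E[-\log M]\ge H(Q(\ell_k)\mid W,Z,\Lambda)+\beta\,\mathbb E|\ell_k|.\tag{16}$$

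*Step 1: a lower bound on $h(Y\mid W,Z,\mathbf H)$.* Draw a conditionally independent copy of the library given $S$. Let $\mathbf X'$ be its codeword, put $\mathbf D=\mathbf X-\mathbf X'$, and let $\mathbb E'$ average over the copy. The conditional density of $Y$ at its realized value is
$$f=\mathbb E'\prod_t\frac1\pi\exp\big(-|\mathbf h(t)\mathbf D(t)+\zeta(t)|^2\big).$$
Let $\bar f$ be the mean of $f$ given the library and $\hat{\mathbf H}$. Jensen's inequality gives
$$h(Y\mid W,Z,\mathbf H)\ge\mathbb E[-\log\bar f].$$
Averaging over the noise and using (A1),
$$\bar f\le\mathbb E'\prod_t\mathbb E_{\tilde{\mathbf h}(t)}\exp\big(-|\mathbf h(t)\mathbf D(t)|^2/2\big).$$

Consider one slot. Put $\rho=P^{-\alpha/2}\|\mathbf D\|$ if $\alpha<1$, and $\rho=0$ if $\alpha=1$. Put $r=\max\{|\hat{\mathbf h}\mathbf D|,\rho\}$. We claim that
$$\mathbb E_{\tilde{\mathbf h}}\exp(-|\mathbf h\mathbf D|^2/2)\le\frac c{\max\{1,r\}^2}.\tag{17}$$
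Let $c_0\ge1$ bound $\|\tilde{\mathbf h}\|$. If $|\hat{\mathbf h}\mathbf D|\ge2c_0\rho$, then $|\mathbf h\mathbf D|\ge r/2$ and (17) follows. Otherwise $r\le2c_0\rho$. In that case, integrate over the entry of $\tilde{\mathbf h}$ that multiplies the largest entry of $\mathbf D$. By (A2) the result is at most $c/\rho^2$, and it is also at most one. This proves (17).

Let $\ell(t)$ be the least $x\in\{0,\dots,q-1\}$ with $r\le\Delta^x$, or $q$ if there is none. The right side of (17) is then at most $c\,2^{-\beta(\ell(t)-1)}$. We also have:

- if $\ell(t)<q$, then $|\hat{\mathbf h}\mathbf D|\le\Delta^{\ell(t)}$;
- if $\ell(t)+b(t)<q$, then $\alpha<1$ and $\|\mathbf D\|\le P^{\alpha/2}\Delta^{\ell(t)}\le\Delta^{\ell(t)+b(t)}$.

So the values of $Q(\ell)$ for $\mathbf X$ and $\mathbf X'$ differ by at most a constant in each integer coordinate. Call two such values *neighbors*. Each value has at most $c^\tau$ neighbors.

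For deterministic $\ell$, let $\bar p_\ell$ be the conditional probability, given $S$, of the set of neighbors of the realized $Q(\ell)$. Splitting $\mathbb E'$ according to the sequence $\ell$ gives
$$\bar f\le(c2^\beta)^\tau\sum_\ell\bar p_\ell2^{-\beta|\ell|}\le(c2^\beta)^\tau M\sum_\ell\frac{\bar p_\ell}{p_\ell}.$$
Given $S$, the mean of $\bar p_\ell/p_\ell$ is the sum of the neighborhood probabilities over the support of $Q(\ell)$. This is at most $c^\tau$. There are $(q+1)^\tau$ sequences $\ell$. Jensen's inequality and (16) now give
$$h(Y\mid W,Z,\mathbf H)\ge H(Q(\ell_k)\mid W,Z,\Lambda)+\beta\,\mathbb E|\ell_k|-\tau(\beta+c_q).\tag{18}$$

*Step 2: an upper bound on $h(Y\mid Z,\mathbf H)$.* From $(Q(\ell'),\Lambda,\mathbf H)$, form in each slot the estimate
$$\hat Y=\Delta^{\ell'}[\hat{\mathbf h}\mathbf X]_{\ell'}+P^{-\alpha/2}\Delta^{\ell'+b}\,\tilde{\mathbf h}\,[\mathbf X]_{\ell'+b},$$
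omitting any term whose level is at least $q$. We have $\Delta^q\ge\sqrt P$ and $P^{-\alpha/2}\Delta^b\le2^q\Delta$. In all cases, therefore,
$$|Y(t)-\hat Y(t)|\le c_q\Delta^{\ell'(t)+1}\Big(1+\frac{\|\mathbf X(t)\|}{\sqrt P}+|\zeta(t)|\Big).$$
After division by $\Delta^{\ell'(t)+1}$, the errors have average power at most $c_q$. The Gaussian entropy bound gives
$$h(Y\mid Z,\mathbf H,\Lambda,Q(\ell'))\le\beta\,\mathbb E|\ell'|+\tau(\beta+c_q).$$
Removing the conditioning on the thresholds and on $Q(\ell')$ costs at most $K\tau\log(q+1)+H(Q(\ell')\mid Z,\Lambda)$. So
$$h(Y\mid Z,\mathbf H)\le H(Q(\ell')\mid Z,\Lambda)+\beta\,\mathbb E|\ell'|+\tau(\beta+c_q).\tag{19}$$

*Step 3: decoding.* Fano's inequality gives
$$H(W\mid Z,\Lambda)\le H(W\mid Z)\le h(Y\mid Z,\mathbf H)-h(Y\mid W,Z,\mathbf H)+1+\varepsilon B.$$
Inserting (18) and (19),
$$H(W,Q(\ell_k)\mid Z,\Lambda)-H(Q(\ell')\mid Z,\Lambda)\le\beta\,\mathbb E(|\ell'|-|\ell_k|)+\xi.$$
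Since $\ell'\ge\ell_k$, the variable $Q(\ell')$ is a function of $(Q(\ell_k),\Lambda)$. The left side is therefore the conditional entropy in (12). ∎
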